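\documentclass{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Group Incentives and the Price of Turnout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A party sees only the vote totals of $K\ge2$ groups and rewards the groups on that basis. We ask what turnout costs when the party may use any such rule, in a large Poisson electorate motivated only by the rewards. Suppose group $k$ is to deliver $\lambda_k$ votes, a share $s_k$ of the total, and its marginal voter has cost $c_k$. If the groups share a turnout shock that has a density, however concentrated, then every rule must offer group $k$ a prize of asymptotically at least $c_k\sqrt{2\pi\lambda_k/(1-s_k)}$ per member. For small shocks a yardstick rule comes arbitrarily close to this bound. It does so in every equilibrium, and it brings turnout near the target from any starting point, whatever the speeds at which groups adjust. For small shocks it also comes arbitrarily close to the least expected expenditure among stable equilibria of monotone rules with prizes of this order. We derive the maximal turnout for a given prize and the cheapest division of the electorate into groups.
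\end{abstract}

\section{Introduction}

The secret ballot stops a politician from paying for individual votes. It does not stop her from paying for the returns of a ward. Smith, Bueno de Mesquita and LaGatta (2017), henceforth SBL, show that this is enough to bring self-interested citizens to the polls. When two wards of size $n$ compete for a prize, one vote decides the contest with probability of order $1/\sqrt n$. A prize of order $\sqrt n$ can therefore support mass turnout, even if the winner of the election is known in advance.

SBL analyze two rules, a prize for the most supportive group and a penalty for the least supportive. They set aside the comparison of all possible rules. Yet that comparison is the politician's problem. It also measures how much protection the secret ballot gives once group totals are published. Solving it takes a bound that no rule can beat, and a rule that meets the bound without relying on voters to coordinate on the party's favorite equilibrium. We provide both, for the setting of SBL in which voters care only about prizes.

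Let $\lambda_k$ be the number of votes that the party wants from group $k$, $s_k$ its share of the total, and $c_k$ the cost of its marginal voter. The price of this turnout is
\[
\zeta_k^*=c_k\sqrt{\frac{2\pi\lambda_k}{1-s_k}} .
\]
We allow a \emph{swing}: an unobserved shock, such as the weather, that scales all groups together. Theorem~\ref{lower} assumes that the swing has a density, which may be arbitrarily concentrated. It shows that in a large electorate no rule supports the target, in any equilibrium, with a prize asymptotically below $\zeta_k^*$. It also bounds spending. Suppose that prizes are of order $\sqrt n$, that a group's own votes never hurt it, and that the equilibrium is stable. Then for small swings the party must pay on average at least about $\zeta_k^*/2$ per member.

Theorem~\ref{upper} shows that one rule approaches both bounds, for all groups at once, when the swing is small. The groups may differ in size, in target and in the distribution of costs. The rule rewards each group that keeps pace with the rest of the electorate. All of its equilibria are stable and near the target, and myopic adjustment leads there from every initial state, including universal abstention. If costs are constant within groups, the swing need not be small, and the loss is explicit: with swings of up to ten percent the prize is within five percent of the bound. Theorem~\ref{robust} covers a party that knows only group sizes and bounds on costs and swings. It can still make full turnout the only equilibrium with prizes of order $\sqrt n$.

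These results place the rules of SBL within the set of all rules. With a common cost $c$, prizes of size $\zeta$, sufficiently large groups and a small swing with a density, the maximal turnout is approximately
\[
(K-1)\,\frac{\zeta^2}{2\pi c^2}.
\]
Winner-take-all is therefore optimal for two identical groups. Pairing off $K$ groups, as SBL recommend for rival prizes, yields $K/2$ in place of $K-1$. With many groups the party can thus nearly double its vote for the same expected number of prizes. A winner-take-all pair is also fragile: if the two groups have different constant costs and neither turns out in full, turnout is only $O(\log\zeta)$.

\section{Literature Review}

In pivotal voter models with private costs, turnout rates vanish in large electorates (Ledyard 1984; Palfrey and Rosenthal 1985). Schwartz (1987) observed that a vote may also decide how a precinct is treated. Smith and Bueno de Mesquita (2012) formalized this through contingent prize allocation rules, and SBL analyzed such rules in the Poisson games of Myerson (1998a, 2000). We take from SBL the model, the $\sqrt n$ scale of prizes, and the idea that stability comes from negative feedback in a group's own turnout. Smith and Bueno de Mesquita (2019) compare further reward rules in a related setting. Gingerich and Medina (2013) and Rueda (2017) study vote buying that is enforced through aggregate returns. We know of no earlier solution of the design problem over all rules in the Poisson model.

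Aggregate uncertainty typically lowers pivot probabilities from order $1/\sqrt n$ to order $1/n$ (Good and Mayer 1975; Chamberlain and Rothschild 1981; Myatt 2015). SBL describe a working paper by Myatt and Smith that brings it into a prize model. Our Proposition~\ref{nocomp} is a version of this familiar effect. Proposition~\ref{wta} applies the partial underdog effect of Herrera, Morelli and Palfrey (2014) to prizes.

That comparisons between agents filter out common shocks is a central lesson of contract theory (Lazear and Rosen 1981; Holmstr\"om 1982; Green and Stokey 1983; Nalebuff and Stiglitz 1983). The term yardstick competition is from Shleifer (1985). Square root bounds on individual influence appear in Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). Our bound on prizes borrows from the theory of tests with a nuisance parameter, where one passes to a Gaussian limit and projects out the nuisance score (see van der Vaart 1998).

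Implementation in every equilibrium usually costs more than implementation in one (Segal 2003; Winter 2004). Louis-Sidois and Musolff (2024) find the cheapest bribes that carry a committee in every equilibrium. Here individual votes are hidden, and the extra cost of excluding bad equilibria becomes negligible when the swing is small.

\section{Model Setup}

There are $K\ge2$ groups, and $n$ measures the size of the electorate. The swing $\theta$ is a random variable with mean one and values in $[\theta_0,\theta_1]\subset(0,\infty)$. Nobody observes it. Given $\theta$, group sizes are independent Poisson variables with means $\theta n\omega_k$, where $\omega_k>0$. Everything except the rule is held fixed as $n\to\infty$.

Each citizen votes for the party or abstains. Voting costs are drawn independently, and in each group those with the lowest costs vote. A \emph{profile} is a point $x\in\prod_k[0,\omega_k]$, where $\lambda_k=nx_k$ is the expected vote of group $k$. It is \emph{interior} if $0<x_k<\omega_k$ for all $k$. The cost of the marginal voter, $C_k(x_k)$, is the $x_k/\omega_k$ quantile of the group's cost distribution. We assume that $C_k$ is positive, nondecreasing and Lipschitz on $[0,\omega_k]$. Given $\theta$, the vote totals $A=(A_1,\dots,A_K)$ are independent Poisson variables with means $\theta nx_k$. We write $\E_\theta$ for expectation given $\theta$. The prize-only model of SBL is the case $\theta\equiv1$ and $C_k\equiv c$.

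A \emph{rule} is a list of bounded functions $g_k:\mathbb Z_+^K\to[0,\infty)$. Every member of group $k$ receives a benefit with expected value $g_k(A)$, so rules may randomize. The \emph{prize} of group $k$ is $\zeta_k=\sup g_k$. Adding a constant to $g_k$ changes no incentives, so our bounds on prizes also apply to penalties. The rule is \emph{monotone} if each $g_k$ is nondecreasing in $A_k$.

\subsection{Voting calculus}

A citizen weights each value of the swing by $\theta$, since she is more likely to be in the electorate when it is large. Given $\theta$, she regards the other votes as distributed like $A$ (Myerson 1998a,b). Let $\Delta_kg(A)=g(A+e_k)-g(A)$, where $e_k$ is the $k$th unit vector. Her expected benefit, her gain from voting, and the net gain of the marginal voter are
\[
U_k(x)=\E[\theta g_k(A)],\qquad V_k(x)=\E[\theta\,\Delta_kg_k(A)],\qquad D_k(x)=V_k(x)-C_k(x_k).
\]
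We call $U_k$ the \emph{outlay} per member. A profile is an \emph{equilibrium} if $D_k\ge0$ whenever $x_k>0$, and $D_k\le0$ whenever $x_k<\omega_k$. Equilibria exist by Brouwer's theorem. An interior equilibrium is \emph{stable} if $D_k(x+he_k)\le0$ for each $k$ and all small $h>0$. This asks only that a small surge in one group should not feed on itself.

Our rule meets a much stronger dynamic requirement. An \emph{adjustment path} is an absolutely continuous path of profiles $x(\tau)$, $\tau\ge0$, with the following property. For each $\gamma>0$ there is $v>0$ such that, for all $k$ and almost all $\tau$,
\[
\dot x_k\ge v\ \text{ if } D_k\ge\gamma \text{ and } x_k\le\omega_k-\gamma,
\qquad
\dot x_k\le -v\ \text{ if } D_k\le-\gamma \text{ and } x_k\ge\gamma .
\]
Continuous-time best response dynamics qualify. So does adjustment in proportion to $D_k$, at speeds that differ across groups and over time but are bounded away from zero.

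For a profile with $X=\sum_kx_k>0$ let $s_k=x_k/X$. The \emph{price} of an interior profile is
\begin{equation}\label{price}
\zeta_k^*(x)=C_k(x_k)\sqrt{\frac{2\pi nx_k}{1-s_k}} .
\end{equation}
Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function.

\section{Pivotality under Arbitrary Rules}

Let $N$ be Poisson with mean $\mu>0$, let $Z=(N-\mu)/\sqrt\mu$, and let $f$ be bounded. Differentiating the Poisson probabilities gives
\begin{equation}\label{score}
\frac{d}{d\mu}\E f(N)=\E\,\Delta f(N)=\frac{\E[f(N)Z]}{\sqrt\mu},\qquad
\E\,\Delta^2f(N)=\frac{\E[f(N)(Z^2-1-Z/\sqrt\mu)]}{\mu}.
\end{equation}
As $\mu\to\infty$, $Z$ is asymptotically standard normal and its fourth moment stays bounded.

A rule thus gives incentives only by responding to chance fluctuations in a group's vote. Part of any such fluctuation cannot be told apart from a small change in the swing. The first proposition shows that no rule with prizes of order $\sqrt n$ can use that part.

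\begin{proposition}\label{limit}
Suppose the swing has a density. Take a sequence of rules with $g_k^n\le z\sqrt n$ and profiles $x^n\to x$, where $0<x_k<X$. Let $s=x_k/X$, and let $W$ be standard normal and independent of $\theta$. Along a subsequence there is a measurable $F=F(\theta,W)$ with values in $[0,z]$ such that, evaluated at $x^n$,
\[
\frac{U_k}{\sqrt n}\to\E[\theta F],\qquad
V_k\to\sqrt{\frac{1-s}{x_k}}\;\E[\sqrt\theta\,FW],\qquad
\frac1{\sqrt n}\frac{\partial V_k}{\partial x_k}\to\frac{1-s}{x_k}\,\E[\theta F\,(W^2-1)].
\]
If the rules are monotone, then for almost every $\theta$ the function $F(\theta,\cdot)$ agrees almost everywhere with a nondecreasing function.
\end{proposition}

\begin{proof}
Put $f_n=g_k^n/\sqrt n$, $\lambda=nx_k^n$ and $\lambda'=n\sum_{j\ne k}x_j^n$. Define
\[
Z=\frac{A_k-\theta\lambda}{\sqrt{\theta\lambda}},\qquad
Z'=\frac{\sum_{j\ne k}A_j-\theta\lambda'}{\sqrt{\theta\lambda'}},\qquad
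\mathcal L_n(\psi)=\int_{\theta_0}^{\theta_1}\E_\theta[f_n(A)\,\psi(\theta,Z,Z')]\,d\theta .
\]

1) \emph{The limit.} The positive measure $\mathcal L_n$ is at most $z$ times the measure obtained by putting $f_n\equiv1$. The latter converges weakly to $\phi(u)\phi(v)\,d\theta\,du\,dv$. Hence a subsequence of $\mathcal L_n$ converges weakly to a measure $F(\theta,u,v)\phi(u)\phi(v)\,d\theta\,du\,dv$ with $0\le F\le z$.

The convergence extends to $\psi=\rho(\theta)p(u)$, where $\rho$ is integrable and $p$ is a polynomial of degree at most two. For continuous $\rho$ this follows from the bound on fourth moments. For integrable $\rho$ it follows by $L^1$ approximation, since $\E_\theta|f_np(Z)|$ is bounded uniformly in $n$ and $\theta$. We may therefore integrate against the density of the swing.

2) \emph{Invariance.} Fix a vector $a$ of vote totals and let $P_\theta(a)$ be its probability. At $A=a$,
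\[
\partial_\theta\log P_\theta=\frac{\sqrt\lambda\,Z+\sqrt{\lambda'}\,Z'}{\sqrt\theta},\qquad
\partial_\theta Z=-\sqrt{\frac\lambda\theta}-\frac Z{2\theta},\qquad
\partial_\theta Z'=-\sqrt{\frac{\lambda'}\theta}-\frac{Z'}{2\theta}.
\]
Let $\psi$ be smooth with compact support in $(\theta_0,\theta_1)\times\mathbb R^2$. Then
\[
\int\frac{d}{d\theta}\Big[\sqrt\theta\,P_\theta(a)\,\psi(\theta,Z,Z')\Big]d\theta=0 .
\]
Multiply by $f_n(a)/\sqrt{\lambda+\lambda'}$ and sum over $a$; only finitely many terms are nonzero. This gives
\[
\mathcal L_n\big(\sqrt s\,(u\psi-\psi_u)+\sqrt{1-s}\,(v\psi-\psi_v)\big)\to0 .
\]
Now $(u\psi-\psi_u)\phi(u)=-\partial_u(\psi\phi(u))$, and likewise for $v$. Hence $\sqrt s\,\partial_uF+\sqrt{1-s}\,\partial_vF=0$ in the sense of distributions. So $F$ is almost everywhere a function of $\theta$ and $w=\sqrt{1-s}\,u-\sqrt s\,v$ alone.

3) \emph{Monotonicity.} Let $\mu=\theta\lambda$. For bounded $h$ we have $\E_\theta h(A+e_k)=\E_\theta[h(A)A_k/\mu]$. If the rule is monotone and the test function $\psi$ is nonnegative, then
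\begin{align*}
0\le\sqrt\mu\,\E_\theta[\psi\,\Delta_kf_n]
&=\sqrt\mu\,\E_\theta\Big[f_n\Big\{\Big(1+\frac Z{\sqrt\mu}\Big)\psi\Big(\theta,Z-\frac1{\sqrt\mu},Z'\Big)-\psi(\theta,Z,Z')\Big\}\Big]\\
&=\E_\theta[f_n(Z\psi-\psi_u)]+O(n^{-1/2}).
\end{align*}
Integrating over $\theta$ and passing to the limit gives $\partial_uF\ge0$ in the sense of distributions. So $F$ is nondecreasing in $w$ for almost every $\theta$.

4) \emph{The formulas.} We have $U_k/\sqrt n=\E[\theta f_n]$, and by (\ref{score}),
\[
V_k=\frac{\E[\sqrt\theta f_nZ]}{\sqrt{x_k^n}},\qquad
\frac{\partial V_k}{\partial x_k}=n\E[\theta^2\Delta_k^2g^n_k]=\frac{\sqrt n}{x_k^n}\,\E\big[\theta f_n(Z^2-1-Z/\sqrt\mu)\big].
\]
Under the Gaussian limit, the conditional means of $u$ and $u^2-1$ given $w$ are $\sqrt{1-s}\,w$ and $(1-s)(w^2-1)$. Steps 1 and 2 complete the proof.
\end{proof}

Since $FW\le z\max(W,0)$ and $\E\max(W,0)=1/\sqrt{2\pi}$, the proposition implies
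\begin{equation}\label{pivotbound}
\limsup_{n\to\infty}V_k(x^n)\le z\,\E\sqrt\theta\;\sqrt{\frac{1-s_k}{2\pi x_k}} .
\end{equation}
This also holds when $x_k=X>0$. To see it, add a fictitious group that the rule ignores, apply (\ref{pivotbound}), and let that group's turnout tend to zero.

\begin{theorem}\label{lower}
Suppose the swing has a density. Take any sequence of rules, with equilibria $x^n$ converging to an interior profile $x$. Then for every group $k$:
\begin{enumerate}
\item[(i)] $\liminf\,\zeta_k^n/\zeta_k^*(x)\ge1/\E\sqrt\theta\ge1$.
\item[(ii)] If the rules are monotone, their prizes are $O(\sqrt n)$, and the equilibria are stable, then
\[\liminf\,U_k(x^n)/\zeta_k^*(x)\ge\tfrac12\sqrt{\theta_0}.\]
\end{enumerate}
\end{theorem}

\begin{proof}
For large $n$ we have $V_k(x^n)=C_k(x_k^n)$, which tends to $C_k(x_k)$. If $\zeta_k^n\le z\sqrt n$ along a subsequence, then (\ref{pivotbound}) gives $z\sqrt n\ge\zeta_k^*(x)/\E\sqrt\theta$. Jensen's inequality gives $\E\sqrt\theta\le1$. This proves (i).

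For (ii) we first show that every bounded nondecreasing $G\ge0$ satisfies
\begin{equation}\label{mills}
\E G(W)\ge\sqrt{\pi/2}\;\E[G(W)W]-\E[G(W)(W^2-1)].
\end{equation}
Such a function is almost everywhere a nonnegative constant plus a positive mixture of steps $\mathbf 1\{w>t\}$. Constants satisfy (\ref{mills}). For a step the right side is $\phi(t)(\sqrt{\pi/2}-t)$, and the left side is
\[
\phi(t)\int_0^\infty e^{-tu}e^{-u^2/2}du\ \ge\ \phi(t)\int_0^\infty(1-tu)e^{-u^2/2}du=\phi(t)\big(\sqrt{\pi/2}-t\big).
\]

Now apply Proposition~\ref{limit} to a subsequence that attains the lower limit in (ii). Stability bounds $\partial V_k/\partial x_k$ above by the Lipschitz constant of $C_k$. Hence $\E[\theta F\,(W^2-1)]\le0$. Apply (\ref{mills}) to $F(\theta,\cdot)$, multiply by $\theta$ and take expectations. Monotonicity gives $\E[FW\mid\theta]\ge0$, so
\[
\E[\theta F]\ge\sqrt{\frac\pi2}\,\E[\theta FW]\ge\sqrt{\frac{\pi\theta_0}2}\,\E[\sqrt\theta FW]
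=\sqrt{\frac{\pi\theta_0}2}\;C_k(x_k)\sqrt{\frac{x_k}{1-s_k}} .
\]
This is (ii).
\end{proof}

Part (ii) shows what stability costs the party. It would like to offer a large prize that is rarely won. But a group that is unlikely to win becomes more pivotal as its turnout rises, and that feedback is destabilizing. The bound does not depend on the constant in $O(\sqrt n)$.

Part (i) is sharp for every swing. Consider the rule that pays $\zeta_k$ when $A_k\ge s_k\sum_jA_j$. By (\ref{score}) and the central limit theorem it has $V_k(x)\sim\zeta_k\E\sqrt\theta\sqrt{(1-s_k)/(2\pi nx_k)}$. Prizes $\zeta_k\sim\zeta_k^*/\E\sqrt\theta$ therefore make $x$ an equilibrium. However, universal abstention is an equilibrium of the same rule. The next section removes all such failures. First we note that competition between groups cannot be dispensed with.

\begin{proposition}\label{nocomp}
Suppose the swing has a density bounded by $\bar\rho$, and $g_k$ is nondecreasing in every group's vote. Then every equilibrium has $nx_k\le\theta_1\bar\rho\,\zeta_k/C_k(0)$.
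\end{proposition}

\begin{proof}
Let $G(\theta)=\E_\theta g_k$. Then $G'(\theta)=\sum_jnx_j\E_\theta\Delta_jg_k\ge nx_k\E_\theta\Delta_kg_k\ge0$. Hence $nx_kV_k\le\E[\theta G'(\theta)]\le\theta_1\bar\rho\,\zeta_k$. If $x_k>0$, then $V_k\ge C_k(0)$.
\end{proof}

Under such a swing, fixed quotas, piece rates and bonuses tied to the party's total all need prizes of order $n$ to support mass turnout.

\section{Yardstick Competition for Prizes}

Fix positive shares $s_k$ that sum to one, a padding $\nu>0$, a margin $t>0$, and bounded continuous functions $a_k:[0,\infty)\to[0,\infty)$. In this section the shares are parameters of the rule and do not vary with the profile.

After the election the party draws independent Poisson variables with means $n\nu s_k$ and adds them to the vote totals. Call the padded totals $\hat A_k$. Let
\[
R_k=\frac{\sum_{j\ne k}\hat A_j}{n(1-s_k)},\qquad \sigma_k(r)=\sqrt{\frac{s_kr}{1-s_k}} .
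\]
Thus $ns_kR_k$ is the total that group $k$ would have if it kept pace with the others. The \emph{yardstick rule} gives each member of group $k$
\begin{equation}\label{rule}
\sqrt n\,a_k(R_k)\quad\text{if}\quad \hat A_k\ge ns_kR_k-t\sqrt n\,\sigma_k(R_k),
\end{equation}
and nothing otherwise. The rule is monotone, because $R_k$ does not involve $A_k$.

The margin puts the threshold slightly below par, so a group that is a little behind is more pivotal than one that is ahead. The function $a_k$ lets the reward grow with turnout, so that incentives can be kept just above costs at each level on the way to the target. The padding makes the rule behave in the same way when hardly anyone votes.

\subsection{Asymptotic approximation of pivots}

For a profile $x$, define the \emph{pace} of group $k$ and the average pace of the others by
\[
y_k=\frac{x_k}{s_k},\qquad b_k=\frac{\sum_{j\ne k}s_jy_j}{1-s_k}.
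\]
All paces lie in $[0,\bar y]$, where $\bar y=\max_k\omega_k/s_k$. Given $\theta$, put
\[
r=\theta b_k+\nu,\qquad d=\frac{\sqrt n\,\theta s_k(y_k-b_k)}{\sigma_k(r)} .
\]
Here $r$ is the mean of $R_k$, and $d$ is the standardized lead of group $k$.

\begin{proposition}\label{approx}
Under the yardstick rule, uniformly over all profiles and all $\theta\in[\theta_0,\theta_1]$,
\begin{align*}
n^{-1/2}\,\E_\theta g_k&=a_k(r)\,\Phi(d+t)+o(1),\\
\E_\theta\Delta_kg_k&=a_k(r)\,\phi(d+t)/\sigma_k(r)+o(1),\\
n^{1/2}\,\E_\theta\Delta_k^2g_k&=-a_k(r)\,(d+t)\,\phi(d+t)/\sigma_k(r)^2+o(1).
\end{align*}
\end{proposition}

\begin{proof}
By compactness it suffices to consider sequences along which $x$ and $\theta$ converge and $d$ converges in $[-\infty,\infty]$. Write $s=s_k$. Given $\theta$, the variables $\hat A_k$ and $\sum_{j\ne k}\hat A_j$ are independent and Poisson. Their means are $\mu=ns(\theta y_k+\nu)$ and $n(1-s)r$, and both are of exact order $n$. Let $Z$ and $Z'$ be their standardized versions. Condition (\ref{rule}) reads
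\[
d+\sqrt{\frac{(1-s)\mu}{nsr}}\;Z-\sqrt s\,Z'\ \ge\ -t\,\frac{\sigma_k(R_k)}{\sigma_k(r)},
\]
and $R_k-r\to0$ in probability. Let $f$ be the payment divided by $\sqrt n$. An extra vote raises $\hat A_k$ by one, so (\ref{score}) applies to $\hat A_k$. The three quantities in the proposition are therefore
\[
\E_\theta f,\qquad\sqrt{n/\mu}\;\E_\theta[fZ],\qquad(n/\mu)\,\E_\theta[f(Z^2-1)]+o(1).
\]
The integrands are uniformly integrable. If $d\to\pm\infty$, then $f$ converges in probability to a constant, and all three claims follow.

If $d$ has a finite limit, then $y_k-b_k\to0$ and $\mu/(nsr)\to1$. Jointly with $Z$, the variable $f$ converges in law to $a_k(r)\mathbf 1\{W\ge-d-t\}$, where $W=\sqrt{1-s}\,Z-\sqrt s\,Z'$. Conditioning on $W$ as before gives
\[
\E_\theta[fZ]\to a_k(r)\sqrt{1-s}\;\phi(d+t),\qquad
\E_\theta[f(Z^2-1)]\to-a_k(r)(1-s)(d+t)\phi(d+t).
\]
Since $\sigma_k(r)^2=sr/(1-s)$, the claims follow.
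\end{proof}

\subsection{Equilibrium voting behavior}

Let $M=\max_ky_k$ and $m=\min_ky_k$. A group is a \emph{leader} if $y_k=M$ and a \emph{laggard} if $y_k=m$. To control the whole electorate it is enough to control these groups.

\begin{lemma}\label{corridor}
Let $h>0$ and $0<\ell<\ell'$. Suppose that at every profile:
\begin{enumerate}
\item[(H)] If $M\ge\ell'$ or $M-m\ge h$, then every leader has $D_k<0$.
\item[(L)] If $M\le\ell'$ and $M-m\le2h$, and in addition $m\le\ell$ or $M-m\ge h$, then every laggard has $x_k<\omega_k$ and $D_k>0$.
\end{enumerate}
Then every equilibrium satisfies $\ell\le m\le M\le\ell'$ and $M-m\le h$. Every adjustment path satisfies these inequalities from some time on.
\end{lemma}

\begin{proof}
Under the premise of (H) a leader has $x_k>0$ and $D_k<0$, which is impossible in equilibrium. So an equilibrium has $M<\ell'$ and $M-m<h$. Then (L) forces $m>\ell$.

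For each $k$, the profiles at which $k$ is a leader and the premise of (H) holds form a compact set. The same is true for laggards and (L). The strict inequalities therefore hold with a uniform margin $\gamma>0$. Along an adjustment path $M$ and $m$ are absolutely continuous. At almost every time, $\dot M=\dot y_k$ for every leader and $\dot m=\dot y_k$ for every laggard. So there is $v>0$ such that, almost everywhere, $\dot M\le-v$ under the premise of (H) and $\dot m\ge v$ under the premise of (L).

It follows first that $M\le\ell'$ from some time on. After that, $M-m\ge h$ cannot hold forever, since $M$ would become negative. Once $M-m\le h$ it stays so, because $M-m$ decreases whenever it lies in $[h,2h]$. From then on $\dot m\ge v$ whenever $m\le\ell$. So $m\ge\ell$ from some time on.
\end{proof}

To check (H) and (L) we relate $d$ to the spread of paces. Every group has $|y_k-b_k|\le M-m$. A leader or laggard also has $|y_k-b_k|\ge(M-m)\min_js_j$. Suppose $\theta$ lies in a given interval $[\theta_-,\theta_+]\subset(0,\infty)$. Then $\nu\le r\le\theta_+\bar y+\nu$. So there are $\alpha,\beta>0$, depending only on that interval, $\nu$, $s$ and $\omega$, such that
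\begin{equation}\label{spread}
\begin{aligned}
|d|&\le\beta\sqrt n\,(M-m)&&\text{for every group},\\
d&\ge\alpha\sqrt n\,(M-m)&&\text{for a leader},\\
d&\le-\alpha\sqrt n\,(M-m)&&\text{for a laggard}.
\end{aligned}
\end{equation}

We can now state the main result. It does not require the swing to have a density, so it includes the case $\theta\equiv1$.

\begin{theorem}\label{upper}
Fix group sizes, cost schedules, an interior target $x^*$ and $\varepsilon>0$. There is $\delta>0$ with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $1-\delta\le\theta_0\le\theta_1\le1+\delta$, or
\item[(b)] each $C_k$ is constant, and the swing is arbitrary.
\end{enumerate}
Then for all large $n$ there is a monotone rule such that:
\begin{enumerate}
\item[(i)] The prize of each group is at most $(1+\varepsilon)\sqrt{\theta_1}\,\zeta_k^*(x^*)$.
\item[(ii)] Every equilibrium is interior and stable, and has $|x_k-x_k^*|\le\varepsilon$ and $U_k\le(\frac12+\varepsilon)\sqrt{\theta_1}\,\zeta_k^*(x^*)$ for all $k$.
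\item[(iii)] Every adjustment path has $|x_k-x_k^*|\le\varepsilon$ for all $k$ from some time on.
\end{enumerate}
\end{theorem}

\begin{proof}
1) \emph{Parameters.} Let $X^*=\sum_kx_k^*$ and $s_k=x_k^*/X^*$. Extend each $C_k$ continuously to $\mathbb R$ by constants. Let $[\theta_-,\theta_+]$ be $[\frac12,2]$ in case (a) and $[\theta_0,\theta_1]$ in case (b). Put $L=\theta_+\bar y$.

Choose small $t>0$ and $\nu\in(0,\varepsilon)$, such that $\ell=X^*-\nu$ is positive and $\ell'=X^*+\nu$ is less than every $\omega_k/s_k$. With $\alpha,\beta$ from (\ref{spread}), put
\[
h=\frac{t}{4\beta\sqrt n},\qquad J=\exp\Big(\frac{\alpha t^2}{8\beta}\Big)>1 .
\]
Choose a small $\eta\in(0,\frac12)$ with $(1-\eta)^2J>1$. Then also $(1+\eta)^2<J$. Let $\eta'=\eta\nu/(4L)$, so that $\eta'\le\eta$. Finally, in case (a) choose $\delta\le\frac12$ so small that
\begin{equation}\label{costs}
(1-\eta')\,C_k(u)\le C_k(\theta u)\le(1+\eta')\,C_k(u)\qquad\text{for all }k,\ u\ge0,\ \theta\in[\theta_0,\theta_1].
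\end{equation}
This is possible because $C_k$ is continuous, positive and eventually constant. In case (b), (\ref{costs}) is automatic.

2) \emph{The rule.} Let $\chi(r)$ be the number $(X^*\E\theta^2+\nu-r)/L$ truncated to $[-1,1]$. Let $\tilde r=\min\{r,\theta_1\ell'+\nu\}$. Use the yardstick rule with
\[
a_k(r)=\big(1+\eta\chi(r)\big)\,\frac{\sigma_k(\tilde r)\;C_k\big(s_k(\tilde r-\nu)\big)}{\phi(t)} .
\]
By (\ref{costs}) and $\theta_1\ge1$, the prize of group $k$ is at most
\begin{equation}\label{cap}
\sqrt{n\theta_1}\,(1+\eta)^2\,\sigma_k(X^*+2\nu)\,C_k(s_k\ell')/\phi(t).
\end{equation}
The ratio of (\ref{cap}) to $\sqrt{\theta_1}\,\zeta_k^*(x^*)$ does not depend on $n$, and it tends to one as $t,\nu,\eta\to0$. This gives (i).

At $r=\theta b_k+\nu$ the truncation of $\chi$ is inactive, since $X^*\E\theta^2$ and $\theta b_k$ both lie in $[0,L]$. Hence
\[
\kappa(b_k):=\E\big[\theta(1+\eta\chi(r))\big]=1+\eta\,\E\theta^2\,\frac{X^*-b_k}{L}\in[1-\eta,1+\eta].
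\]
Since $\E\theta^2\ge1$,
\begin{equation}\label{kappa}
\kappa(b)\ge1+2\eta'\ \text{ if } b\le X^*-\nu/2,\qquad \kappa(b)\le1-2\eta'\ \text{ if } b\ge X^*+\nu/2 .
\end{equation}
Proposition~\ref{approx} gives, uniformly over profiles,
\begin{equation}\label{gain}
V_k=\E\Big[\theta\big(1+\eta\chi(r)\big)\,C_k\big(s_k(\tilde r-\nu)\big)\,\frac{\sigma_k(\tilde r)}{\sigma_k(r)}\;e^{-td-d^2/2}\Big]+o(1).
\end{equation}
From now on $n$ is large, and in particular $2h\le\nu/2$.

3) \emph{Leaders.} A leader has $b_k\le y_k$ and $d\ge0$. Since $\tilde r\le r$, (\ref{costs}) gives
\[C_k(s_k(\tilde r-\nu))\le C_k(\theta x_k)\le(1+\eta')C_k(x_k).\]
So by (\ref{gain}),
\[
\frac{V_k}{C_k(x_k)}\le(1+\eta')\,\kappa(b_k)\,\max_\theta e^{-td}+o(1).
\]
If $M-m\ge h$, then $d\ge\alpha t/(4\beta)$ by (\ref{spread}), and the main term is at most $(1+\eta)^2/J<1$. If $M\ge\ell'$ and $M-m<h$, then $b_k\ge X^*+\nu/2$. By (\ref{kappa}) the main term is at most $(1+\eta')(1-2\eta')<1$. This proves (H).

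4) \emph{Laggards.} Suppose $M\le\ell'$ and $M-m\le2h$, and let $k$ be a laggard. Then $x_k<\omega_k$, $\tilde r=r$ and $b_k\ge y_k$. By (\ref{spread}) we have $-t/2\le d\le0$, so $-td-d^2/2\ge t|d|/2$. By (\ref{costs}) and (\ref{gain}),
\[
\frac{V_k}{C_k(x_k)}\ge(1-\eta')\,\kappa(b_k)\,\min_\theta e^{t|d|/2}-o(1).
\]
If $M-m\ge h$, then $|d|\ge\alpha t/(4\beta)$, and the main term is at least $(1-\eta)^2J>1$. If $m\le\ell$, then $b_k\le X^*-\nu/2$, and the main term is at least $(1-\eta')(1+2\eta')>1$. This proves (L).

5) \emph{Conclusion.} By Lemma~\ref{corridor}, all paces are within $\nu$ of $X^*$ in every equilibrium, and eventually on every adjustment path. This proves (iii). It also shows that equilibria are interior and within $\varepsilon$ of $x^*$.

In equilibrium $M-m\le h$, so every group has $t/2\le d+t\le3t/2$ for all $\theta$. The third formula of Proposition~\ref{approx} then shows that $\partial V_k/\partial x_k=n\E[\theta^2\Delta_k^2g_k]$ is negative for large $n$. As $C_k$ is nondecreasing, the equilibrium is stable. By the first formula, $U_k$ is at most (\ref{cap}) times $\Phi(3t/2)+o(1)$. This gives the bound in (ii) when $t,\nu,\eta$ are small.
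\end{proof}

When the swing has a density and (a) or (b) holds, the two theorems bracket the party's problem. Up to $\varepsilon$, the least prize lies between $\zeta_k^*$ and $\sqrt{\theta_1}\,\zeta_k^*$. The least outlay, in the class of Theorem~\ref{lower}(ii), lies between $\frac12\sqrt{\theta_0}\,\zeta_k^*$ and $\frac12\sqrt{\theta_1}\,\zeta_k^*$. Both intervals shrink to a point as the swing becomes small. This is so even though the lower bounds let the party choose the equilibrium, while the upper bounds hold in all of them.

The ratios in steps 3 and 4 stay away from one uniformly in $n$. The same rule therefore works if the true costs differ from the assumed costs by a small fixed percentage. With larger prizes of the same order, the party needs far less information.

\begin{theorem}\label{robust}
Fix group sizes and bounds $0<\underline c\le\overline c$ and $0<\theta_0\le1\le\theta_1$. There is $z$ such that, for all large $n$, one monotone rule with prizes at most $z\sqrt n$ has the following property. For all cost schedules with values in $[\underline c,\overline c]$ and all swings with values in $[\theta_0,\theta_1]$, full turnout is the unique equilibrium and every adjustment path converges to it.
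\end{theorem}

\begin{proof}
Let $\Omega=\sum_k\omega_k$, $s_k=\omega_k/\Omega$, $\nu=1$ and $h=n^{-1/2}$. Take $\alpha,\beta$ from (\ref{spread}) for the interval $[\theta_0,\theta_1]$. Let $\underline\sigma$ and $\overline\sigma$ be the least and greatest values of $\sigma_k(r)$ over all $k$ and $1\le r\le\theta_1\Omega+1$. Choose $t\ge2\beta$ so large that $2\overline c\,(\overline\sigma/\underline\sigma)e^{-t\alpha}<\underline c$. Use the yardstick rule with $a_k\equiv z=2\overline c\,\overline\sigma/\phi(t)$.

If $M-m\ge h$, a leader has $d\ge\alpha$. By Proposition~\ref{approx} it has $V_k\le2\overline c\,(\overline\sigma/\underline\sigma)e^{-t\alpha}+o(1)<\underline c$. If $M-m\le2h$, a laggard has $0\le d+t\le t$, so $V_k\ge2\overline c-o(1)>\overline c$. The errors are uniform over profiles and swings. Hence Lemma~\ref{corridor} applies with $\ell'=\Omega+1$ and every $\ell\in(0,\Omega)$. Full turnout is the only profile with $m=\Omega$.
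\end{proof}

\section{Turnout, Asymmetry and Group Organization}

\subsection{How many votes a prize can buy}

\begin{proposition}\label{total}
Let all voters have cost $c$, let each group's prize be at most $\zeta=z\sqrt n$, and put $\Lambda=(K-1)\zeta^2/(2\pi c^2)$. If the swing has a density, then under any sequence of rules every equilibrium has expected total vote at most $(1+o(1))\Lambda$. Conversely, suppose $n\omega_k>\Lambda/K$ for all $k$. Then for each $\varepsilon>0$ and large $n$, some such rule yields at least $(1-\varepsilon)\Lambda/\theta_1$ in every equilibrium.
\end{proposition}

\begin{proof}
Let $x$ be a limit point of equilibria. If $x_k>0$, then $V_k\ge c$ along the subsequence, so (\ref{pivotbound}) gives $x_k\le(1-s_k)z^2/(2\pi c^2)$. The numbers $1-s_k$ of these groups sum to at most $K-1$. For the converse, apply Theorem~\ref{upper}(b) with all $nx_k^*$ equal and slightly below $\Lambda/(K\theta_1)$.
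\end{proof}

Each independent shock costs the party one group. Suppose the groups lie in $Q$ regions, with independent swings that have densities. Averaging $g_k$ over the votes of the other regions gives a rule for $k$'s own region. At the given profile this preserves $U_k$, $V_k$ and $\partial V_k/\partial x_k$, and it preserves monotonicity. So (\ref{pivotbound}) holds with $s_k$ equal to the group's share of its region's vote, and $K-1$ in the upper bound becomes $K-Q$. Theorem~\ref{upper} applies separately to each region with at least two groups. A group that has a swing of its own has a vanishing turnout rate under all prizes of order $\sqrt n$.

With no swing at all, Theorem~\ref{lower} fails. Equation (\ref{score}) then gives only $\zeta_k\ge(1-o(1))\sqrt{1-s_k}\,\zeta_k^*$, and a fixed quota attains this in one of its equilibria. The full price returns if the party treats identical groups alike and wants a guarantee. Call a rule \emph{even-handed} if it is invariant under a transitive group of permutations of the group labels. The prize and penalty rules of SBL are even-handed, as is their division of wards into equal contests.

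\begin{proposition}\label{fair}
Let $\theta\equiv1$, and let all groups have the same size $\omega$ and cost schedule $C$. Fix $\xi\in(0,\omega)$. If a sequence of even-handed rules has $\sum_kx_k\ge K\xi$ in every equilibrium, then $\liminf\,\zeta_k^n/\zeta_k^*(\xi,\dots,\xi)\ge1$.
\end{proposition}

\begin{proof}
At the profile $(u,\dots,u)$ all groups have the same gain $V(u)$. If $V(u)\le C(u)$ for some $u<\xi$, then the least such $u$ gives an equilibrium, contrary to assumption. So $V>C$ on $[0,\xi)$.

Fix $u\in(0,\xi)$ and a small $\delta>0$ with $(1+\delta)u<\xi$. Evaluate the same rules under an artificial swing that is uniform on $[1-\delta,1+\delta]$. The gain at $(u,\dots,u)$ becomes $\E[\theta V(\theta u)]\ge C((1-\delta)u)$. If $\zeta_k^n\le z\sqrt n$ along a subsequence, then (\ref{pivotbound}) gives
\[
z\ge C((1-\delta)u)\sqrt{\frac{2\pi u}{1-1/K}} .
\]
Let $\delta\to0$ and then $u\to\xi$.
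\end{proof}

\subsection{Asymmetry and winner-take-all}

For two identical groups and no swing, SBL find a prize pivot asymptotic to $1/(2\sqrt{\pi\lambda})$ when each group casts $\lambda$ votes. The prize they require is thus $2c\sqrt{\pi\lambda}$. This is exactly (\ref{price}) with $s_k=\frac12$. Unlike the yardstick rule, however, their contest cannot absorb a small difference in costs.

\begin{proposition}\label{wta}
Let two groups have constant costs $c_1\ne c_2$. Suppose group $k$ receives $\zeta\ge2$ if $A_k=\max\{A_1,A_2\}>0$, and nothing otherwise. In every equilibrium in which neither group turns out in full, the expected total vote is $O(\log\zeta)$. The constant depends only on $c_1$, $c_2$ and $\theta_0$.
\end{proposition}

\begin{proof}
Label the groups so that $\lambda_2\ge\lambda_1$, and assume $\lambda_2>0$. A member of group 1 is pivotal when $A_2=A_1+1$ or $A_1=A_2=0$, and symmetrically for group 2. Hence $V_1=\zeta S(\lambda_2+u)$ and $V_2=\zeta S(\lambda_1+u)$, where
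\[
S=\E\Big[\theta^2e^{-\theta(\lambda_1+\lambda_2)}\sum_{a\ge0}\frac{(\theta^2\lambda_1\lambda_2)^a}{a!\,(a+1)!}\Big],\qquad
u=\frac{\E[\theta e^{-\theta(\lambda_1+\lambda_2)}]}{S}\le\frac1{\theta_0}.
\]
Equilibrium requires $V_2=c_2$ and $V_1\le c_1$. If $\lambda_1=0$, this gives $\lambda_2\le c_1/(c_2\theta_0)$. Otherwise $V_1=c_1$, so $(\lambda_1+u)/(\lambda_2+u)=c_2/c_1$. This forces $c_2<c_1$ and $\lambda_1\le(c_2/c_1)\lambda_2$. By the Chernoff bound $\Pr(A_1\ge A_2\mid\theta)\le e^{-\theta(\sqrt{\lambda_2}-\sqrt{\lambda_1})^2}$, and so
\[
c_2=V_2\le\zeta\exp\Big(-\theta_0\big(1-\sqrt{c_2/c_1}\big)^2\lambda_2\Big).\qedhere
\]
\end{proof}

\subsection{How politicians should divide the electorate}

SBL consider a party that wants 60 percent support from 16 equal wards. Among the arrangements they compare, eight contests between pairs of wards are cheapest when prizes are rival. Table 1 adds the optimum given by Theorems~\ref{lower} and~\ref{upper}. Its prize is $\sqrt{8/15}$ times the prize of a paired contest.

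\begin{center}
Table 1: The Cost of a Given Turnout in 16 Identical Wards.*

\smallskip
\begin{tabular}{|l||c|c|}
\hline
Rule & Prize per member & Total outlay\\ \hline\hline
One contest between blocs of 8 wards & 2.83 & 22.63\\ \hline
Two contests between blocs of 4 wards & 2.00 & 16.00\\ \hline
Four contests between blocs of 2 wards & 1.41 & 11.31\\ \hline
Eight contests between single wards & 1.00 & 8.00\\ \hline
Yardstick rule & \textbf{0.73} & \textbf{5.84}\\ \hline
\end{tabular}

\smallskip
{\small * Limits for a large electorate and a small swing. The first four rows follow SBL's Table 1.}
\end{center}

The party may also draw the boundaries. Suppose all voters have cost $c$ and share one small swing that has a density. The party wants the same interior turnout rate everywhere, and $\lambda$ votes in all. Suppose that a unit of benefit to each member of a group with population share $s$ costs $s^q$. Then $q=0$ describes a non-rival prize and $q=1$ a rival one. Consider stable equilibria of monotone rules with prizes of order $\sqrt n$. By Theorems~\ref{lower} and~\ref{upper}, the least value of $\sum_ks_k^qU_k$ for a fixed partition is, in the limit of a large electorate and then a small swing,
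\begin{equation}\label{budget}
c\sqrt{\frac{\pi\lambda}2}\;\sum_ks_kH(s_k),\qquad H(s)=\frac{s^{q-1/2}}{\sqrt{1-s}} .
\end{equation}

\begin{proposition}\label{partition}
If $q\ge\frac12$, splitting any group lowers (\ref{budget}). If $0\le q<\frac12$ and $K_q=(2-2q)/(1-2q)$ is an integer, then (\ref{budget}) is uniquely minimized by $K_q$ equal groups. In particular, two equal groups are optimal for a non-rival prize.
\end{proposition}

\begin{proof}
The sum in (\ref{budget}) is a weighted average of the values $H(s_k)$. We have
\[
(\log H)'(s)=\frac{q-\frac12}{s}+\frac1{2(1-s)} .
\]
For $q\ge\frac12$ this is positive. For $q<\frac12$ it changes sign once, from negative to positive, at $s=1/K_q$.
\end{proof}

SBL's recommendation of two large groups for non-rival prizes thus holds against every partition and every rule in this class. The preference for ever smaller groups begins well before prizes are fully rival, at $q=\frac12$.

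\section{Conclusions}

When groups share a small swing with a density, the prize needed to buy a given turnout is $c_k\sqrt{2\pi\lambda_k/(1-s_k)}$. No rule does asymptotically better in any equilibrium. A yardstick rule does nearly as well in all equilibria, and voters find their way to the target by myopic adjustment. The protection given by the secret ballot therefore depends on how well the returns of one ward can be predicted from those of the others. Shocks that many wards share protect voters very little, whereas a swing specific to one ward defeats every prize of order $\sqrt n$.

Some cases remain open. For large swings and constant costs we have located the prize needed for a guarantee only to within a factor $\sqrt{\theta_1}$. With no swing and identical groups, we have not excluded that a rule which treats groups unequally could guarantee turnout with prizes smaller by a factor of at most $\sqrt{K/(K-1)}$. Finally, our voters care only about prizes and there is one party. Policy motives and competition between parties in the choice of rules are natural next steps.

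\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Al-Najjar, N. and R. Smorodinsky. 2000. ``Pivotal Players and the Characterization of Influence.'' \emph{Journal of Economic Theory} 92.
\item Chamberlain, G. and M. Rothschild. 1981. ``A Note on the Probability of Casting a Decisive Vote.'' \emph{Journal of Economic Theory} 25.
\item Fudenberg, D., D. Levine and W. Pesendorfer. 1998. ``When Are Nonanonymous Players Negligible?'' \emph{Journal of Economic Theory} 79.
\item Gingerich, D. and L. F. Medina. 2013. ``The Endurance and Eclipse of the Controlled Vote.'' \emph{Economics and Politics} 25.
\item Good, I. J. and L. Mayer. 1975. ``Estimating the Efficacy of a Vote.'' \emph{Behavioral Science} 20.
\item Green, J. and N. Stokey. 1983. ``A Comparison of Tournaments and Contracts.'' \emph{Journal of Political Economy} 91.
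\item Herrera, H., M. Morelli and T. Palfrey. 2014. ``Turnout and Power Sharing.'' \emph{Economic Journal} 124.
\item Holmstr\"om, B. 1982. ``Moral Hazard in Teams.'' \emph{Bell Journal of Economics} 13.
\item Lazear, E. and S. Rosen. 1981. ``Rank-Order Tournaments as Optimum Labor Contracts.'' \emph{Journal of Political Economy} 89.
\item Ledyard, J. 1984. ``The Pure Theory of Large Two-Candidate Elections.'' \emph{Public Choice} 44.
\item Louis-Sidois, C. and L. Musolff. 2024. ``Buying Voters with Uncertain Instrumental Preferences.'' \emph{Theoretical Economics} 19.
\item Myatt, D. 2015. ``A Theory of Voter Turnout.'' Working paper, London Business School.
\item Myerson, R. 1998a. ``Population Uncertainty and Poisson Games.'' \emph{International Journal of Game Theory} 27.
\item Myerson, R. 1998b. ``Extended Poisson Games and the Condorcet Jury Theorem.'' \emph{Games and Economic Behavior} 25.
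\item Myerson, R. 2000. ``Large Poisson Games.'' \emph{Journal of Economic Theory} 94.
\item Nalebuff, B. and J. Stiglitz. 1983. ``Prizes and Incentives.'' \emph{Bell Journal of Economics} 14.
\item Palfrey, T. and H. Rosenthal. 1985. ``Voter Participation and Strategic Uncertainty.'' \emph{American Political Science Review} 79.
\item Rueda, M. 2017. ``Small Aggregates, Big Manipulation.'' \emph{American Journal of Political Science} 61.
\item Schwartz, T. 1987. ``Your Vote Counts on Account of the Way It Is Counted.'' \emph{Public Choice} 54.
\item Segal, I. 2003. ``Coordination and Discrimination in Contracting with Externalities.'' \emph{Journal of Economic Theory} 113.
\item Shleifer, A. 1985. ``A Theory of Yardstick Competition.'' \emph{RAND Journal of Economics} 16.
\item Smith, A. and B. Bueno de Mesquita. 2012. ``Contingent Prize Allocation and Pivotal Voting.'' \emph{British Journal of Political Science} 42.
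\item Smith, A. and B. Bueno de Mesquita. 2019. ``Motivating Political Support with Group-Based Rewards.'' \emph{Journal of Theoretical Politics} 31.
\item Smith, A., B. Bueno de Mesquita and T. LaGatta. 2017. ``Group Incentives and Rational Voting.'' \emph{Journal of Theoretical Politics} 29. arXiv:1106.3102.
\item van der Vaart, A. 1998. \emph{Asymptotic Statistics}. Cambridge University Press.
\item Winter, E. 2004. ``Incentives and Discrimination.'' \emph{American Economic Review} 94.
\end{list}}

\end{document}
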